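# Near-Optimal Adjustment for Covariate Transitions When the Treatment Acts at Unknown Places

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much precision post-treatment covariates can add to a longitudinal randomized experiment. If the treatment may change every transition kernel, they add nothing to first order. We therefore suppose that the set of directly affected transitions is unknown but lies inside one of $M$ listed sets. The list is arbitrary, the dynamics are nonparametric, and the effect may spread to every covariate. For every list and every norm on the effect trajectory, one convex program determines the local minimax risk up to a slowly growing factor. The factor is $O(\sqrt{\log\log M})$ for a single day. It gains a polylogarithm of the horizon under Euclidean loss and a subpolynomial function of the horizon under any other norm. A minimum-distance adjustment attains the upper bound and gives uniformly valid confidence bands. The main step is a minimax theorem for Gaussian means with arbitrary support constraints and arbitrary norm loss.

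## 1 Introduction

Regression adjustment is the standard way to increase the power of a randomized experiment (Deng et al., 2013). It removes the part of the outcome that is predictable at baseline. In a long experiment, much of the noise arrives after assignment, so it is natural to try to remove that part too.

Chihara et al. (2026) pursue this goal by modeling covariate transitions and isolating their innovations. With two constant arms, however, their correction terms all carry the same weight and telescope. What remains is the augmented inverse-propensity estimator with a baseline regression. The transition model may help to learn that regression, but the efficiency bound is the baseline bound of Hahn (1998). Going below it requires some knowledge of how the treatment acts.

Such knowledge is usually partial. A new recommender may directly change the viewing of a few series, act only on a few days, or fire only in certain user states. We may not know which series, days or states. The effect also propagates, so no later covariate need be unaffected. We describe this knowledge by an arbitrary list of $M$ candidate sets of transitions, and we ask what the list is worth.

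Let $\omega_0$ be the risk of an oracle who knows which transitions are affected. Let $\omega$ be the *adjustment width* defined in (3), which is the value of a convex program. We prove that the local minimax risk $\mathcal R$ for the whole effect trajectory satisfies

$$\max\{\omega_0,\ \omega/\Lambda\}\ \le\ \mathcal R\ \le\ \omega_0+3\omega .$$

The factor $\Lambda$ depends on the list only through $\sqrt{\log\log M}$, and it does not depend on the dynamics.

**Contributions.** (i) We construct an estimator that subtracts post-treatment innovations without knowing which of them are affected. (ii) We give uniformly valid confidence bands under the usual $n^{-1/4}$ nuisance rates. (iii) We prove a lower bound over all estimators, for every list and every norm. (iv) We compute the width in an example where the gain is unbounded.

**Outline.** Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the estimator, Section 5 the bounds, and Section 6 the example. Section 7 concludes. All proofs are in the appendix.

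## 2 Related Work

**Post-treatment adjustment.** When the unaffected mechanisms are known, our oracle bound is a standard semiparametric projection, as in the graphical models of Rotnitzky and Smucler (2020). Subtracting innovations with known laws is the idea behind AIVAT (Burch et al., 2018). Lin and Crespo (2024) adjust for in-experiment covariates that the treatment does not move. The view that an intervention changes few mechanisms is the sparse mechanism shift hypothesis (Schölkopf et al., 2021). Our innovation statistics are generalized covariances (Shah and Peters, 2020), and we analyze them as in Chernozhukov et al. (2018).

**Estimation over unions of models.** The limit experiment is a Gaussian mean with constrained support. For one linear functional under plain sparsity, sharp rates are known (Collier et al., 2017; Xie and Huang, 2025). For one functional on a union of $M$ convex sets, the general bounds of Cai and Low (2004) and Juditsky and Nemirovski (2020a) leave a gap of order $\log M$ in sample size. Natural lists are exponentially long, so this gap can exceed the whole gain. For coordinate subspaces we reduce it to $\log\log M$, and we also treat vector targets under every norm. Our estimator is a version of the polyhedral estimate of Juditsky and Nemirovski (2020b). The new part is its near-optimality for arbitrary support families.

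**Lower-bound techniques.** Second-moment bounds are standard in structured detection (Ingster and Suslina, 2003; Addario-Berry et al., 2010). Detection alone cannot give our result: an unrestricted mean in $\mathbb R^T$ is detectable at distance $T^{1/4}$ but estimable only to $T^{1/2}$. We combine a second-moment bound with repeated posterior resampling, which resembles the proof of the spread lemma by Mossel et al. (2022). We also use a decomposition into tilted measures in the spirit of Eldan (2018), the information inequality of Russo and Zou (2016), and the comparison theorem of van Handel (2025).

## 3 Problem Definition

Each unit yields $(Z_0,W,Z_1,\dots,Z_J)$, with values in standard Borel spaces. Here $Z_0$ is the baseline and $W\in\{0,1\}$ selects one of two static regimes. The post-treatment records $Z_1,\dots,Z_J$ are listed in time order, for example one per covariate per day. Write $\bar Z_j=(Z_0,\dots,Z_j)$. The outcome trajectory $Y\in\mathbb R^T$ is a known bounded function of $\bar Z_J$. We do not assume a Markov property.

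**Assumption 1 (Randomization).** Units are i.i.d. and do not interfere. The assignment is independent of the baseline and the potential trajectories, and $\pi=P(W=1)\in(0,1)$ is known.

**Assumption 2 (Positivity).** For every $j$, $e_j:=P(W=1\mid\bar Z_j)$ lies in $(0,1)$ almost surely.

For each $j\ge1$, fix a finite partition of the range of $\bar Z_{j-1}$. A *site* $s=(j,C)$ is a step together with a cell of its partition. The site is *inert* if the two arms have the same transition kernel for $Z_j$ on $\{\bar Z_{j-1}\in C\}$. Equivalently, $e_j=e_{j-1}$ almost surely on that event. Otherwise the site is *active*. Let $S(P)$ be the set of active sites.

**Assumption 3 (Footprint).** We are given a list $\mathcal A$ of $M$ sets of sites, called *footprints*, and $S(P)\subseteq A$ for some $A\in\mathcal A$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3.

### 3.1 Parameters of Interest

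The target is the effect trajectory $\tau(P)=E[Y\mid W=1]-E[Y\mid W=0]$. We measure error in an arbitrary norm $\|\cdot\|$ on $\mathbb R^T$ and reserve $|\cdot|$ for Euclidean norms. With $\mathcal N_n(b)=\{Q\in\mathcal P:Q\ll P,\ |dQ/dP-1|\le b/\sqrt n\}$, the local minimax risk is

$$\mathcal R(P)=\inf_{(\hat\tau_n)}\ \sup_{b>0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal N_n(b)}E_Q\min\{b,\ \sqrt n\,\|\hat\tau_n-\tau(Q)\|\}.$$

## 4 Estimation Method

### 4.1 Baseline-Adjusted and Oracle Estimators

Let $\Gamma_j^w=E[Y\mid\bar Z_j,W=w]$ be the forward integral of the outcome under arm $w$. Put $\Gamma_j=\Gamma_j^1/\pi+\Gamma_j^0/(1-\pi)$, and for $s=(j,C)$ define

$$\psi=(W-\pi)(\Gamma_J-\Gamma_0)-\tau,\qquad \phi_s=1\{\bar Z_{j-1}\in C\}\,(W-e_{j-1})(\Gamma_j-\Gamma_{j-1}).\tag{1}$$

The vector $\psi$ is the usual baseline-adjusted influence function. The vector $\phi_s$ measures the imbalance between arms of the innovation at site $s$.

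**Lemma 1 (Orthogonal innovations).** *Let $I$ be a set of inert sites. The vectors $\phi_s$ for $s\in I$, together with $\psi-\sum_{s\in I}\phi_s$, are centered and mutually uncorrelated.*

Given nuisance estimates with $\hat\Gamma_J=\Gamma_J$, let $\hat\tau^{\rm base}$ be the sample mean of $(W-\pi)(\hat\Gamma_J-\hat\Gamma_0)$. Let $U_s$ be the sample mean of $\hat\phi_s$. An oracle who knows a correct footprint $A$ can use

$$\hat\tau^A=\hat\tau^{\rm base}-\sum_{s\notin A}U_s .$$

### 4.2 Minimum-Distance Adjustment

Let $S$ be a set of sites already found to be active, possibly empty, and put $\mathcal A_S=\{A\in\mathcal A:A\supseteq S\}$. We work with arrays $u=(u_s)_{s\notin S}$ whose entries lie in $\mathbb R^T$. We write $u1_D$ for the array with the entries outside $D$ set to zero.

Call a seminorm $\Phi$ on these arrays *admissible* if $\Phi(u)\ge\|\sum_su_s\|$ whenever $u$ vanishes outside $A\cup A'$ for some $A,A'\in\mathcal A_S$. Admissibility does not depend on the data law.

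Let $\hat r$ minimize $\Phi$ among all arrays that agree with $U$ outside some footprint in $\mathcal A_S$. Thus $\hat r$ is the smallest chance imbalance compatible with the list. Our estimator is

$$\hat\tau=\hat\tau^{\rm base}-\sum_{s\notin S}\hat r_s.\tag{2}$$

**Lemma 2 (Oracle inequality).** *For every $A\in\mathcal A_S$, $\ \|\hat\tau-\hat\tau^A\|\le2\Phi(U1_{A^c})$.*

For a correct footprint, the right side involves only inert sites. We should therefore choose $\Phi$ to be small on pure noise. Take $S=S(P)$, and let $\xi_s\sim N(0,\operatorname{Var}\phi_s)$ for $s\notin S$ and $\zeta\sim N(0,\operatorname{Var}(\psi-\sum_{s\notin S}\phi_s))$ be independent. Define

$$\omega_0=E\|\zeta\|,\qquad \omega=\min_{\Phi\ \text{admissible}}E\,\Phi(\xi).\tag{3}$$

The second quantity minimizes a linear functional over a convex set.

### 4.3 Estimation Procedure

We set aside an independent pilot sample of size $o(n)$.

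**Step 1. Nuisance estimation.** Use the pilot to estimate $\Gamma_j$, $e_j$ and the joint covariance of $(\psi,(\phi_s)_s)$. Also choose a set $\hat S$ of active sites.

**Step 2. Choice of seminorm.** Let $\hat\Phi$ solve (3) with $\hat S$ and the estimated covariances, among admissible seminorms with Lipschitz constant at most a fixed large $K_*$.

**Step 3. Adjustment.** Compute (2) on the main sample.

### 4.4 Statistical Inference

For $A\in\mathcal A_{\hat S}$, draw independent centered Gaussian vectors $\zeta_A$ and $(\xi_s)_{s\notin A}$. Their covariances are the estimated covariances of $\psi-\sum_{s\notin A}\phi_s$ and of $\phi_s$, respectively. Let $\hat q$ be the largest, over $A$, of the $(1-\alpha)$-quantiles of $\|\zeta_A\|+2\hat\Phi(\xi1_{A^c})$.

We report the ball of radius $(\hat q+\varepsilon)/\sqrt n$ around $\hat\tau$. The constant $\varepsilon>0$ is arbitrary and guards against degenerate limits. For the maximum norm, this ball is a simultaneous band.

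## 5 Efficiency Bound

Our upper bounds use the following condition along a sequence of laws $Q_n\in\mathcal P$.

**Assumption 4 (Pilot accuracy).** The estimates of $\Gamma_j$ and $e_j$ are uniformly bounded and have $L_2(Q_n)$ errors $o_p(n^{-1/4})$. The covariance errors are $o_p(1)$. With probability tending to one, $\hat S\subseteq S(Q_n)$.

The choice $\hat S=\emptyset$ is always allowed. One may also select the sites where the mean of $\hat\phi_s$ on a fresh pilot fold of size $n_0\to\infty$ exceeds $n_0^{-1/4}$ in norm. This rule recovers $S(P)$ when $E\phi_s\ne0$ at every active site.

**Theorem 3 (Validity and risk).** *Under Assumptions 1–4, for every sequence $Q_n\in\mathcal P$ and every $\varepsilon>0$,*

$$\liminf_n Q_n\big(\sqrt n\,\|\hat\tau-\tau(Q_n)\|\le\hat q+\varepsilon\big)\ge1-\alpha .$$

*Suppose also that $Q_n\in\mathcal N_n(b)$, that $\hat S=S(P)$ with probability tending to one, and that $K_*$ is large enough for $P$. Then*

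$$\limsup_nE_{Q_n}\min\{b,\sqrt n\,\|\hat\tau-\tau(Q_n)\|\}\le\omega_0+3\omega,$$

*and $\hat q\le C\sqrt{\log(2/\alpha)}\,(\omega_0+3\omega)+o_p(1)$.*

From here on, $C$ denotes a universal constant unless it names a cell. Put $\lambda=\sqrt{\log\log(16M)}$ and define $\Lambda$ as follows.

| Loss | $\Lambda$ |
|---|---|
| One day or one contrast ($T=1$) | $C\lambda$ |
| Maximum over $T$ days | $C\lambda\exp\big(C\sqrt{\log\log(16T)}\big)$ |
| Euclidean norm | $C\lambda\log^2(2T)$ |
| Any norm on $\mathbb R^T$ | $C\lambda\exp\big(C\sqrt{\log(3T)}\big)$ |

The next theorem is our main result.

**Theorem 4 (Efficiency bound).** *For every list $\mathcal A$, every norm and every $P\in\mathcal P$,*

$$\max\{\omega_0,\ \omega/\Lambda\}\le\mathcal R(P)\le\omega_0+3\omega .$$

Hence not knowing the active sites costs nothing to first order when $\omega=o(\omega_0)$. No estimator comes within a constant factor of the oracle when $\omega\gg\Lambda\omega_0$. The lower bound rests on the following nonasymptotic theorem.

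**Theorem 5 (Gaussian means with arbitrary support constraints).** *Let $\mathcal A$ be a family of at most $M$ subsets of $\{1,\dots,N\}$, and let $\Theta$ be the set of vectors supported in some member. Let $L:\mathbb R^N\to\mathbb R^T$ be linear and $\xi\sim N(0,I_N)$. Define*

$$R=\inf_{\hat L}\sup_{\theta\in\Theta}E\|\hat L(\theta+\xi)-L\theta\|,\qquad \omega=\min_\Phi E\,\Phi(\xi),$$

*where $\Phi$ ranges over seminorms with $\Phi(x)\ge\|Lx\|$ on $\Theta-\Theta$. Then $\omega/\Lambda\le R\le2\omega$.*

## 6 Example

Let $d$ series evolve as $X_t=FX_{t-1}+\varepsilon_t$, where $\mathbf 1^\top F=\mathbf 1^\top$ and $X_0$ is bounded. The outcome is the total $Y_t=\mathbf 1^\top X_t$. Sites are pairs (day, series), and $\pi=1/2$. A direct effect on one series can reach all the others through $F$.

Split the $T$ days into $B$ equal phases. The list says that in each phase the treatment acts directly on at most $k\le d/2$ unknown series. We evaluate the bound at a law with no effect, under which the shocks are i.i.d., bounded, centered and of unit variance. Here $\omega_0=0$, and the best baseline adjustment has maximum-norm risk of order $\sqrt{dT}$.

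**Proposition 6 (Variance reduction).** *In the maximum norm,*

$$\omega\asymp\sqrt{dT}\,\min\Big\{1,\ k\sqrt{B\log(ed/k)/d}\Big\}.$$

If the same series are targeted throughout ($B=1$), the required sample size falls by a factor of order at least $d/(k^2\log(ed/k))$. If the targets may change daily and $T\ge d$, no estimator improves the risk by more than a factor $O(\Lambda)$. The two lists allow the same fraction $k/d$ of active transitions.

**Remark 1 (The dependence on $M$).** For $T=B=1$, Collier et al. (2017) give $R\lesssim k\sqrt{\log(1+d/k^2)}$. At $k\asymp\sqrt{d/\log d}$, Proposition 6 then yields $\omega/R\gtrsim\sqrt{\log\log M/\log\log\log M}$. So the factor $\lambda$ in Theorem 5 is necessary up to a triple logarithm.

## 7 Conclusion

Covariate transitions reduce first-order variance to the extent that some of them are shared by the two arms. The analyst need not know which ones. For any finite description of this uncertainty, the adjustment width gives the attainable precision for the whole trajectory, up to the factor $\Lambda$.

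**Limitations.** The guarantees require a correct list and accurate nuisance estimates. The sites and the list stay fixed as $n\to\infty$, although the constants are universal. Computing the best seminorm can be expensive for long lists. We do not know whether the subpolynomial factor for general norms can be made polylogarithmic.

---

# Appendix

## A Preliminaries

In this section and in Sections B.3, B.4 and B.6, $\xi$ is a standard Gaussian vector. We call $X$ *subgaussian* if $Ee^{\langle v,X\rangle}\le e^{|v|^2/2}$ for all $v$. Such a vector is centered. We write $X\preceq X'$ if $Ef(X)\le Ef(X')$ for every convex $f$. We use five known facts.

**(G1) Sudakov–Fernique inequality** (Vitale, 2000). If Gaussian vectors $X,X'$ have equal means and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(X'_i-X'_j)$ for all $i,j$, then $E\max_iX_i\le E\max_iX'_i$.

**(G2) Subgaussian comparison** (van Handel, 2025, strengthening a theorem of Talagrand). There is a universal $K\ge1$ such that every subgaussian $X$ satisfies $X\preceq K\xi$.

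**(G3) Gaussian seminorms.** A seminorm $\Phi$ has Lipschitz constant at most $2E\Phi(\xi)$. By Gaussian concentration, $(E\Phi(\xi)^p)^{1/p}\le C\sqrt p\,E\Phi(\xi)$ for $p\ge1$. By Arzelà–Ascoli, the minimum in Theorem 5 is attained.

**(G4) Random labels.** Fix a vector $m$ and a finite index set. Consider the arrays $\big(E[1\{\mathbf D=D\}(m+\xi)]\big)_D$, as $\mathbf D$ ranges over random indices coupled with $\xi$. They form a convex compact set, being a continuous linear image of the weak-* compact set of partitions of unity. Its support function is $(b_D)_D\mapsto E\max_D\langle b_D,m+\xi\rangle$.

**(G5) Gaussian mixtures.** Let $v,v'$ be i.i.d. and independent of $\xi$. The divergence $\mathrm{KL}(v+\xi\,\|\,\xi)$ between laws is at most $\frac12E|v|^2$, by convexity. It is also at most $\log(1+\chi^2)=\log Ee^{\langle v,v'\rangle}$.

## B Proofs

### B.1 Proofs of Lemmas 1 and 2

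*Proof of Lemma 1.* Put $\Delta_j^w=\Gamma_j^w-\Gamma_{j-1}^w$. In the filtration $\sigma(W,\bar Z_j)$, the martingale increments of $\psi$ are

$$\psi_0=\Gamma_0^1-\Gamma_0^0-\tau,\qquad\psi_j=\frac W\pi\Delta_j^1-\frac{1-W}{1-\pi}\Delta_j^0 .$$

At an inert site $s=(j,C)$, both $\Delta_j^0$ and $\Delta_j^1$ have mean zero given $(W,\bar Z_{j-1})$. So $\phi_s$ is a martingale increment at step $j$. Distinct sites have different steps or disjoint cells, so their scores are uncorrelated.

On $C$ we have

$$\psi_j-\phi_s=\frac{e_{j-1}}\pi\Delta_j^1-\frac{1-e_{j-1}}{1-\pi}\Delta_j^0,\tag{4}$$

which is a function of $\bar Z_j$ alone. Also $E[\phi_s\mid\bar Z_j]=0$, because $e_j=e_{j-1}$ on $C$. Thus $E[(\psi-\phi_s)\phi_s^\top]=0$, and the lemma follows. ∎

*Proof of Lemma 2.* The array $r=U1_{A^c}$ is feasible, so $\Phi(\hat r)\le\Phi(r)$. The difference $\hat r-r$ vanishes outside a union of two footprints. Hence $\|\sum_s(\hat r_s-r_s)\|\le\Phi(\hat r-r)\le2\Phi(r)$. ∎

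### B.2 Proof of Theorem 3

Choose $A_n\in\mathcal A$ containing $S(Q_n)$. The pilot is independent of the main sample. By conditioning on it and passing to subsequences, it suffices to treat deterministic pilots that satisfy Assumption 4. We may further assume that $A_n=A$ and $\hat S\subseteq A$ are constant, that all covariances converge, and that $\hat\Phi\to\Phi$ locally uniformly.

**Step 1. Linear representation.** For an inert site $s=(j,C)$, conditioning on $\bar Z_j$ and then on $\bar Z_{j-1}$ gives

$$E\hat\phi_s=E\Big[1_C\,(e_{j-1}-\hat e_{j-1})\big\{(\hat\Gamma_j-\Gamma_j)-(\hat\Gamma_{j-1}-\Gamma_{j-1})\big\}\Big]=o(n^{-1/2}).$$

Randomization makes $\hat\tau^{\rm base}$ exactly unbiased, and all estimated scores are $L_2$-consistent. By Chebyshev's inequality, $\hat\tau^{\rm base}-\tau$ and $(U_s)_{s\notin A}$ equal the sample means of $\psi$ and $(\phi_s)_{s\notin A}$ up to $o_p(n^{-1/2})$.

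The scores are bounded. Lemmas 1 and 2 and the Lindeberg theorem therefore give

$$\sqrt n\|\hat\tau-\tau\|\le\sqrt n\|\hat\tau^A-\tau\|+2\hat\Phi(\sqrt n\,U1_{A^c})\ \rightsquigarrow\ \|\zeta_A\|+2\Phi(\xi1_{A^c}),\tag{5}$$

with the limiting covariances.

**Step 2. Coverage.** The simulated law for $A$ converges weakly to the limit in (5). So $\liminf\hat q$ is at least the lower $(1-\alpha)$-quantile of that limit. The portmanteau theorem gives the coverage claim.

**Step 3. Risk.** For $Q_n\in\mathcal N_n(b)$, conditional expectations of bounded variables differ from those under $P$ by $O(n^{-1/2})$, uniformly. The limiting covariances are therefore those of $P$. Once $K_*$ exceeds the Lipschitz constant of a minimizer in (3), the limit $\Phi$ is also a minimizer. (A minimizer exists by Step 1 of Section B.5.)

Now $\zeta_A$ has the law of $\zeta+\sum_{s\in A\setminus S(P)}\xi_s$. Admissibility gives $E\|\zeta_A\|\le\omega_0+E\Phi(\xi1_A)$. Jensen's inequality gives $E\Phi(\xi1_D)\le\omega$ for every set $D$. The limit in (5) thus has mean at most $\omega_0+3\omega$.

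This bound on the mean holds for every $A\supseteq S(P)$, so (G3) gives the bound on $\hat q$. ∎

### B.3 Three Lemmas for the Gaussian Problem

Let $\mathcal D=\{A\cup A':A,A'\in\mathcal A\}$. Then $\Theta_2:=\Theta-\Theta$ consists of the vectors supported in some $D\in\mathcal D$. Put

$$\ell=\log_2(2M^2),\qquad\kappa=1+\sqrt{2\log(8\ell)}\le C\lambda .$$

**Lemma 7 (Decomposition).** *Let $(c,\theta)$ be finitely supported, with $\theta$ subgaussian and mutual information $I(c;\theta)\le H$. There is a finitely valued label $z$ that determines $c$ and has the following properties, where $m_z=E[\theta\mid z]$:*

1. *Given $z$, the vector $(\theta-m_z)/\sqrt2$ is subgaussian.*
2. *$E|m_z|^2\le16(H+1)$.*

*Proof.* **Step 1. One good measure on each set.** Let $\mu$ be the law of $\theta$, and let $B$ be a nonempty subset of its support. The function $f(u)=\log E_\mu[e^{\langle u,\theta\rangle}\mid B]$ satisfies $f(u)\le\log(1/\mu(B))+|u|^2/2$. So $f(u)-|u|^2$ has a maximizer $u_*$. Comparing with $u=0$ gives $|u_*|^2\le2\log(1/\mu(B))$.

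Let $\rho_B$ be the exponential tilt of $\mu(\cdot\mid B)$ by $u_*$. It has support $B$ and mean $m=\nabla f(u_*)=2u_*$. Maximality gives

$$\log E_{\rho_B}e^{\langle v,\theta\rangle}=f(u_*+v)-f(u_*)\le\langle v,m\rangle+|v|^2 .$$

Thus $\rho_B$ has property 1, and $|m|^2\le8\log(1/\mu(B))$.

**Step 2. Exhaustion.** Fix $c$, and let $\mu_c$ be the conditional law of $\theta$. Start with $\nu_1=\mu_c$. Given $\nu_i\neq0$, let $B_i$ be its support. Subtract from $\nu_i$ the largest multiple $p_i\rho_{B_i}$ that leaves a nonnegative measure $\nu_{i+1}$. The supports strictly decrease, so this ends with a finite mixture $\mu_c=\sum_ip_i\rho_{B_i}$. Let $z=(c,i)$ record the mixture component.

**Step 3. Size of the means.** Put $V(x)=\min\{\mu(B_i):x\in B_i\}$, with $V=1$ outside $B_1$. The sets are nested, so $\mu(V\le t)\le t$, and hence $E_\mu V^{-1/2}\le2$. Since $V\le\mu(B_i)$ on $B_i$, the Donsker–Varadhan inequality gives

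$$\sum_ip_i\log\frac1{\mu(B_i)}\le E_{\mu_c}\log\frac1V\le2\,\mathrm{KL}(\mu_c\|\mu)+2\log2 .$$

Averaging over $c$ proves property 2. ∎

**Lemma 8 (Sign alignment).** *Suppose that $\theta\in\Theta_2$ and $\theta\preceq m+\xi$. Then there is a random $\mathbf D\in\mathcal D$, coupled with $\xi$, such that $\vartheta=m+E[\xi\mid\mathbf D]$ is supported in $\mathbf D$ and lies in one fixed closed orthant.*

*Proof.* Flipping coordinates, assume $m\ge0$. It suffices to show that the compact set in (G4) meets the cone of arrays $(x_D)_D$ with $x_D\ge0$ and $x_D$ supported in $D$.

Suppose it does not. Strict separation gives vectors $b_D$, each nonnegative on $D$, with

$$E\max_D\langle b_D,m+\xi\rangle<0 .$$

Let $b'_D=\min(b_D,0)$, taken coordinatewise. This map is a contraction, and $\langle b'_D,m\rangle\le\langle b_D,m\rangle$. By (G1), the convex function $f(x)=\max_D\langle b'_D,x\rangle$ satisfies $Ef(m+\xi)<0$.

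But $b'_D$ vanishes on $D$, so $f\ge0$ on $\Theta_2$. This contradicts $Ef(\theta)\le Ef(m+\xi)$. ∎

For each $D$, fix a representation $D=A\cup A'$. Split $\vartheta$ as $\vartheta^*=(\vartheta1_A,\ \vartheta1_{D\setminus A})\in\Theta\times\Theta$.

**Lemma 9 (Information in an aligned prior).** *Let $\vartheta$ be as in Lemma 8, and let $\xi^*\sim N(0,I_{2N})$ be independent of $\mathbf D$. For $0<\epsilon\le1/(2\kappa)$,*

$$\mathrm{KL}(\epsilon\vartheta^*+\xi^*\,\|\,\xi^*)\le4\epsilon^2(|m|^2+\kappa^2).$$

*Proof.* Assume $\vartheta\ge0$, and put $X=E[\xi\mid\mathbf D]$.

**Step 1. Norm bounds.** Suppose the label $D$ has probability $p_D$ and gives $X=x_D$. Jensen's inequality gives $p_De^{|x_D|^2}\le Ee^{\langle x_D,\xi\rangle}=e^{|x_D|^2/2}$. Hence $Ee^{|X|^2/2}\le M^2\le2^\ell$, and $E|X|^2\le2\ell$.

If $|m|^2\ge\ell$, the first bound in (G5) proves the lemma. Otherwise $|\vartheta|^2\le2\ell+2|X|^2$, so $Ee^{|\vartheta|^2/(8\ell)}\le e^{1/4}\sqrt2\le2$. It follows that

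$$E|\vartheta|^{2r}\le2\,r!\,(8\ell)^r.\tag{6}$$

**Step 2. Overlap moments.** Let $\vartheta'$ be an independent copy, and put $q_r=E\langle\vartheta,\vartheta'\rangle^r$. For $\mathbf i=(i_1,\dots,i_r)$ write $\vartheta_{\mathbf i}=\vartheta_{i_1}\cdots\vartheta_{i_r}\ge0$. Then

$$q_r=\sum_{\mathbf i}(E\vartheta_{\mathbf i})^2,\qquad q_{r+1}=\sum_{\mathbf i}\big|E[\vartheta_{\mathbf i}\vartheta]\big|^2,\qquad\sum_{\mathbf i}E\vartheta_{\mathbf i}^2=E|\vartheta|^{2r}.$$

For a unit vector $u$ and $t\ge0$, we have $\langle u,\vartheta\rangle\le|m|+t+(\langle u,X\rangle-t)_+$. Jensen's inequality gives $E(\langle u,X\rangle-t)_+^2\le\frac12e^{-t^2/2}$. Multiply the first inequality by $\vartheta_{\mathbf i}\ge0$, apply Cauchy–Schwarz, and maximize over $u$:

$$\big|E[\vartheta_{\mathbf i}\vartheta]\big|\le(|m|+t)E\vartheta_{\mathbf i}+\big(\tfrac12e^{-t^2/2}E\vartheta_{\mathbf i}^2\big)^{1/2}.$$

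Take the Euclidean norm over $\mathbf i$, set $t^2=2r\log(8\ell)$, and use (6). This gives

$$\sqrt{q_{r+1}}\le\big(|m|+(\kappa-1)\sqrt r\big)\sqrt{q_r}+\sqrt{r!}\,.$$

Induction from $q_0=1$ gives $\sqrt{q_r}\le\prod_{i=1}^r(|m|+\kappa\sqrt i)$, since this product is at least $\sqrt{r!}$. With $a=|m|^2/\kappa^2$, we obtain $q_r\le(2\kappa^2)^r\prod_{i=1}^r(a+i)$.

**Step 3. Summation.** The binomial series gives

$$Ee^{\epsilon^2\langle\vartheta,\vartheta'\rangle}\le(1-2\epsilon^2\kappa^2)^{-(a+1)}\le e^{4\epsilon^2(|m|^2+\kappa^2)} .$$

Splitting nonnegative vectors can only decrease their inner product. The second bound in (G5) finishes the proof. ∎

### B.4 Proof of Theorem 5

For the upper bound, let $\hat\theta$ be a point of $\Theta$ nearest to the observation in an optimal seminorm $\Phi$. Then $\|L(\hat\theta-\theta)\|\le\Phi(\hat\theta-\theta)\le2\Phi(\xi)$.

For the lower bound, choose $h\ge3$ and a symmetric set $\mathcal C$ of at most $e^h$ vectors in the dual unit ball, such that $\max_{c\in\mathcal C}\langle c,x\rangle\ge\|x\|/2$ for all $x$. A $1/2$-net allows $h=3T$ for every norm. For the maximum norm we can take $h=\max\{3,\log(2T)\}$.

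Define

$$\Omega(H)=\sup E\langle c,L\theta\rangle .$$

The supremum is over finitely supported pairs $(c,\theta)$ such that $c$ lies in the dual unit ball, $\theta\in\Theta_2$ is subgaussian, and $I(c;\theta)\le H$. We show that $\Omega$ is large at $h$ and small near zero. We then show that an accurate estimator would force it to vary slowly.

**Step 1. Duality gives $\Omega(h)\ge\omega/2$.** Consider arrays $(a_{c,D})$, indexed by $\mathcal C\times\mathcal D$, with $a_{c,D}=L^\top c$ on $D$. Put $f(x)=\max_{c,D}\langle a_{c,D},x\rangle$. Then $f(x)+f(-x)$ is a seminorm that dominates $\|Lx\|$ on $\Theta_2$. So $Ef(\xi)\ge\omega/2$ for every such array.

By (G4) and the minimax theorem, there is a random label $(c,\mathbf D)$ with $E\langle a_{c,\mathbf D},\xi\rangle\ge\omega/2$ for every such array. The entries of $a_{c,D}$ outside $D$ are free. Therefore $\theta=E[\xi\mid c,\mathbf D]$ must be supported in $\mathbf D$, and $E\langle c,L\theta\rangle\ge\omega/2$. This $\theta$ is subgaussian by Jensen's inequality, and $I(c;\theta)\le h$.

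**Step 2. Small information gives a small value.** Let $\theta\in\Theta_2$ be subgaussian, and let $\Phi$ be optimal. By (G2) and (G3),

$$(E\|L\theta\|^p)^{1/p}\le(E\Phi(K\xi)^p)^{1/p}\le C\omega\sqrt p.\tag{7}$$

For each fixed $c$ in the dual ball, $\langle c,L\theta\rangle$ is centered. So (7) implies $Ee^{t\langle c,L\theta\rangle}\le e^{C\omega^2t^2}$. Apply the Donsker–Varadhan inequality to the joint and product laws of $(c,\theta)$, and optimize over $t$. For a universal $C_0$, we get

$$\Omega(H)\le C_0\,\omega\sqrt H.\tag{8}$$

**Step 3. Posterior resampling reduces information.** Take a pair $(c,\theta)$ allowed in $\Omega(H)$, and let $z$ be the label of Lemma 7. Put $K_0=\sqrt2K$. Given $z$, (G2) yields $\theta/K_0\preceq m_z/K_0+\xi$.

Given $z$, draw $\vartheta$ from the law supplied by Lemma 8, independently of $\theta$. Then

$$E\langle c,L\vartheta\rangle=\frac{E\langle c,L\theta\rangle}{K_0},\qquad Ee^{\langle v,\vartheta\rangle}\le e^{|v|^2/2}\,Ee^{\langle v,m_z\rangle/K_0}\le e^{|v|^2}.$$

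In particular, $\vartheta/\sqrt2$ is subgaussian.

Observe $G=\epsilon\vartheta^*+\xi^*$, with $\epsilon\le1/(2\kappa)$. Lemmas 7 and 9 give

$$I(c;G)\le I(z;G)\le4\epsilon^2(E|m_z|^2+\kappa^2)\le68\,\epsilon^2\kappa^2(H+1).\tag{9}$$

Both halves of $\epsilon\vartheta^*$ lie in $\Theta$. Take an estimator with maximal risk at most $R'$, where $R'>R$. Apply it to each half of $G$, add the results, and divide by $\epsilon$. This gives $\hat V(G)$ with $E\|\hat V-L\vartheta\|\le2R'/\epsilon$.

Now draw $c'$ from the conditional law of $c$ given $G$, using fresh randomness. The pairs $(c',G)$ and $(c,G)$ have the same law. Hence $E\langle c',\hat V\rangle=E\langle c,\hat V\rangle$, and

$$E\langle c',L\vartheta\rangle\ge E\langle c,L\vartheta\rangle-4R'/\epsilon .$$

By data processing, $I(c';\vartheta)\le I(c';G)=I(c;G)$.

Given $0<\eta\le1/2$, choose $\epsilon$ so that $68\epsilon^2\kappa^2=\eta$. Then $(c',\vartheta/\sqrt2)$ is allowed in $\Omega(\eta(H+1))$. Letting $R'\downarrow R$, we obtain a universal $K_1\ge2$ such that

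$$\Omega(H)\le K_1\Big[\frac{\kappa R}{\sqrt\eta}+\Omega\big(\eta(H+1)\big)\Big].\tag{10}$$

**Step 4. Iteration.** Put $p=\lceil\sqrt{\log h}\,\rceil+1$ and $\eta=K_2^{-2p}$, where $K_2\ge e$ is a universal constant chosen below. Apply (10) $p$ times, starting from $H=h$. The final argument of $\Omega$ is at most $\eta^ph+2\eta\le3\eta$. By Step 1 and (8),

$$\frac\omega2\le2(K_1K_2)^p\kappa R+\sqrt3\,C_0\,(K_1/K_2)^p\,\omega .$$

Choose $K_2$ so that the last term is at most $\omega/4$ for every $p\ge1$. Then

$$\omega\le8(K_1K_2)^p\kappa R\le C\lambda\, e^{C\sqrt{\log h}}R .$$

This proves every row of the table except the Euclidean one.

**Step 5. Euclidean loss.** In Step 3, draw $\nu$ copies of $(\vartheta,G)$ that are independent given $z$, and let $\bar V$ be the average of their estimates. Each $L\vartheta$ has conditional mean $Lm_z/K_0$. Variances add in the Euclidean norm, so (7) gives

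$$E\|K_0\bar V-Lm_z\|\le C\big(R'/\epsilon+\omega/\sqrt\nu\big).$$

Resample $c'$ given all $\nu$ observations. Since $c'$ and the original $\theta$ are independent given $z$,

$$E\langle c',L\theta\rangle=E\langle c',Lm_z\rangle\ge E\langle c,L\theta\rangle-2C\big(R'/\epsilon+\omega/\sqrt\nu\big).$$

Moreover, $I(c';\theta)$ is at most $\nu$ times the bound in (9). Setting $\eta=68\nu\epsilon^2\kappa^2$, we get a universal $C_1$ with

$$\Omega(H)\le C_1\kappa R\sqrt{\nu/\eta}+C_1\omega/\sqrt\nu+\Omega\big(\eta(H+1)\big).$$

Fix a universal $\eta\le1/e$ with $C_0\sqrt{3\eta}\le1/8$. Iterate $p=\lceil\log h\rceil+1$ times, with $\nu=\lceil(8C_1p)^2\rceil$. The final argument is again at most $3\eta$, so $\omega/2\le C\kappa p^2R+\omega/4$. Taking $h=3T$ gives the Euclidean row. ∎

### B.5 Proof of Theorem 4

Write $S=S(P)$ and $\psi^\circ=\psi-\sum_{s\notin S}\phi_s$.

**Step 1. Whitening.** Write $\phi_s=L_s\tilde\phi_s$ for $s\notin S$, and $\psi^\circ=L_0\tilde\psi$. Here the matrices have full column rank, and the new scores have identity covariance. Put $Lx=\sum_{s\notin S}L_sx_s$. Let $\Theta$ consist of the arrays $(\theta_s)_{s\notin S}$ supported in some $A\in\mathcal A_S$. This is the setting of Theorem 5, with one block of coordinates per site.

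The two definitions of $\omega$ agree. An admissible $\Phi$ gives the seminorm $x\mapsto\Phi((L_sx_s)_s)$. Conversely, a seminorm $\Phi_0$ allowed in Theorem 5 gives the admissible seminorm

$$\Phi(u)=\Phi_0\big((L_s^+u_s)_s\big)+\sum_s\|u_s-L_sL_s^+u_s\|,$$

where $L_s^+$ is the pseudoinverse. Both maps preserve the Gaussian mean.

**Step 2. A submodel.** Let $\tilde\psi_j$ be the martingale increments of $\tilde\psi$. For any $\theta_0$ and any $\theta\in\Theta$, define

$$\frac{dQ}{dP}=\prod_{j=0}^J\Big(1+\frac{g_j}{\sqrt n}\Big),\qquad g_j=\langle\theta_0,\tilde\psi_j\rangle+\sum_{s\notin S\text{ at step }j}\langle\theta_s,\tilde\phi_s\rangle .$$

The $g_j$ are bounded martingale increments. For large $n$, the $j$th factor therefore just reweights the $j$th kernel.

The function $g_0$ depends only on $Z_0$, so randomization is preserved. At a site $s\notin S$ with $\theta_s=0$, (4) shows that $g_j$ does not depend on $W$, so the site stays inert. Thus $Q\in\mathcal N_n(b)$ for some $b$ and all large $n$.

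Randomization and Lemma 1 give

$$\sqrt n\,(\tau(Q)-\tau(P))=\sqrt n\,E_Q\psi\ \to\ L_0\theta_0+L\theta .$$

By Lemma 1, the submodel is also locally asymptotically normal with identity information.

**Step 3. Lower bound.** By the Hájek–Le Cam asymptotic minimax theorem (Le Cam, 1986), $\mathcal R(P)$ is at least the minimax risk for $L_0\theta_0+L\theta$ in this Gaussian shift experiment. Setting $\theta=0$ and using Anderson's lemma gives $\mathcal R(P)\ge\omega_0$. Setting $\theta_0=0$ and using Theorem 5 gives $\mathcal R(P)\ge\omega/\Lambda$.

**Step 4. Upper bound.** Use (2) with the set $S$, the nuisance functions of $P$, and an optimal seminorm. Under $Q_n\in\mathcal N_n(b)$, these nuisance functions have error $O(n^{-1/2})$. A site with $e_j\ne e_{j-1}$ under $P$ stays active for large $n$. So Assumption 4 holds, and the proof of Theorem 3 gives $\mathcal R(P)\le\omega_0+3\omega$. ∎

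### B.6 Proof of Proposition 6

We have $Y_t=\mathbf 1^\top X_0+\sum_{u\le t}\sum_i\varepsilon_{u,i}$. After whitening, and dropping a factor of two, $(Lx)_t=\sum_{u\le t}\sum_ix_{u,i}$.

**Upper bound.** The seminorm $\|Lx\|_\infty$ has Gaussian mean $O(\sqrt{dT})$, by Lévy's inequality.

For a second seminorm, take the largest absolute partial sum of each series within each phase. Add the $2k$ largest of these values in each phase, and sum over phases. This seminorm dominates $\|Lx\|_\infty$ on $\Theta-\Theta$. Each partial-sum maximum has Gaussian tails at scale $\sqrt{T/B}$, so the mean is $O(k\sqrt{BT\log(ed/k)})$.

**Lower bound.** Let $\Phi$ be admissible, and consider the footprints with exactly $k$ series per phase. Apply the Hahn–Banach theorem to the last-day functional. For each such $A$, it gives a vector $a_A$ equal to one on $A$ with $|\langle a_A,\cdot\rangle|\le\Phi$.

The quantity $E\max_A|\langle a_A,\xi\rangle|$ is convex in $(a_A)_A$. It is invariant under permutations of the phases, and of the series and days within each phase. Averaging over these symmetries, we may assume $a_A=1_A+\beta1_{A^c}$ for a single number $\beta$.

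If $\beta\ge1/2$, then $|a_A|\ge\sqrt{dT}/2$, and the expectation is $\gtrsim\sqrt{dT}$. If $\beta<1/2$, write $\langle a_A,\xi\rangle=\beta\sum_s\xi_s+(1-\beta)\sum_{s\in A}\xi_s$. The expectation is then at least

$$\tfrac12E\max_A\sum_{s\in A}\xi_s\asymp k\sqrt{BT\log(ed/k)} .\qquad∎$$
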